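# DMVP: Short Proofs of the Separations for Single-Agent Coverage of Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-agent Dynamic Map Visitation Problem (DMVP), an agent must visit all vertices of a time-varying graph as early as possible. Aaron, Krizanc and Meyerson showed that this problem separates the recurrent, time-bounded and periodic classes $\mathcal R\supset\mathcal B\supset\mathcal P$. In $\mathcal R$, it is NP-hard to approximate within any factor on stars and combs. In $\mathcal B$ with a fixed bound $\Delta\ge2$, it is $\Delta$-approximable on trees, and every smaller constant factor is NP-hard on spiders and combs. In $\mathcal P$, it takes polynomial time on spiders for a fixed period, and linear time on trees for period 2. We give short, elementary proofs of these statements. Two reductions replace the original four, a one-line recurrence handles spiders, and a parity count handles period 2. We also observe that polynomial time for a fixed period extends to all trees.

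## 1 Introduction

A robot inspecting a site, or a traveller using scheduled transport, may find a connection usable at one moment and closed at the next. Time-varying graphs (TVGs) [4] model such environments. The problem of visiting every vertex as early as possible is known as DMVP [1] or temporal exploration [5, 10].

The difficulty of the problem depends on how reliably edges come back. Aaron, Krizanc and Meyerson [1] compared edges that return eventually ($\mathcal R$), within a known time ($\mathcal B$), and periodically ($\mathcal P$). Their main result is that the three classes behave differently even on very simple trees.

Later work has concentrated on unconstrained or always-connected dynamics. Michail and Spirakis [10] independently proved a similar hardness result. For stars, Akrida, Mertzios and Spirakis [2] gave a reduction from a restricted form of 3SAT in which each edge appears at most six times, and Bumpus and Meeks [3] lowered this number to four. Exact algorithms are developed further in [6, 8]. For the separation results in $\mathcal B$ and $\mathcal P$, we know of no proofs other than the original ones.

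In this paper we prove the whole separation again by shorter arguments. No result of [1] is assumed. We use only the NP-completeness of three textbook problems.

### 1.1 Definitions and TVG Concepts

We work in the discrete, unit-latency model of [1].

**Definition 1.** A *TVG* consists of a connected *underlying graph* $G=(V,E)$ with $n=|V|\ge2$, and a specification of the times $t\in\mathbb N$ at which each edge is *present*.

**Definition 2.** In *step* $t$, which runs from time $t$ to time $t+1$, an agent either waits or crosses an edge present at time $t$. A *journey* is a sequence of consecutive steps. It *covers* $G$ if it visits every vertex.

**Definition 3.** A TVG belongs to

- $\mathcal R$ if every edge is present infinitely often;
- $\mathcal B$, with *bound* $\Delta$, if every edge is present at least once in any $\Delta$ consecutive steps;
- $\mathcal P$, with *period* $p$, if it belongs to $\mathcal R$ and presence depends only on $t \bmod p$.

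A *spider* is a tree formed by attaching paths, called *arms*, to one vertex, called the *center*. It is a *star* if all arms have length 1. A *comb* is a tree of maximum degree at most 3 whose vertices of degree 3 lie on one path.

**Problem (DMVP).** Given a TVG and a vertex $s$, find a covering journey that starts from $s$ at time 0 and ends as early as possible. We write OPT for its end time.

### 1.2 Main Results

We prove the following statement, which collects Theorems 1–4, 6, 11, 14 and 15 of [1]. These make up the whole table of separations in that paper. Its additional results, such as the exact algorithms in $\mathcal R$, are not treated here.

**Main Theorem.** *For DMVP with a single agent:*

1. *In $\mathcal R$, approximation within any factor is NP-hard on stars and on combs.*
2. *In $\mathcal B$, for every fixed $\Delta\ge2$, approximation within any constant factor less than $\Delta$ is NP-hard on spiders and on combs. On trees, a $\Delta$-approximation can be found in $O(n)$ time.*
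3. *In $\mathcal P$, the problem can be solved in polynomial time on spiders for every fixed $p$, and in $O(n)$ time on trees for $p=2$.*
4. *There is an infinite class of underlying graphs on which the decision problem in $\mathcal P$ is NP-complete for $p=2$ and trivial for $p=1$.*

Here "any factor" means any $\alpha(n)\ge1$ computable in time polynomial in $n$, for example $2^n$.

**Table 1.** The principal arguments, compared with those of [1].

| Statement | Argument in [1] | Argument here |
|---|---|---|
| $\mathcal R$: stars, combs | two reductions from set cover | one reduction from SAT, on any tree with enough leaves (Theorem 1) |
| $\mathcal B$: spiders, combs | two reductions with exact timetables | one reduction that locates only one step per round (Theorem 2) |
| $\mathcal P$: spiders, fixed $p$ | rearranging patterns into a normal form, then enumeration | one recurrence (Theorem 5) |
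| $\mathcal P$: trees, $p=2$ | case analysis of re-entries, then the normal form | one exchange and one formula (Theorem 6) |

Several ideas of [1] remain in use, and we credit them where they occur. Section 2 contains preliminaries, Section 3 the lower bounds, Section 4 the upper bounds, and Section 5 the extension to all trees for fixed $p$.

## 2 Preliminaries

As in [1], a TVG is given as a list of static graphs with durations written in binary. In $\mathcal P$ one period suffices. Our reductions describe infinite schedules, and the instance is an initial segment long enough to contain a covering journey. Linear running times assume that $G$ is given by adjacency lists and that presence can be looked up in constant time.

We use the NP-completeness of the following problems [7].

- *SAT:* is a given CNF formula satisfiable?
- *3-Partition:* given positive integers $a_1,\dots,a_{3m}$ in unary, with sum $mB$, can they be split into $m$ groups of sum $B$? (One may assume $B/4<a_i<B/2$, which forces the groups to be triples.)
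- *Hamiltonian path:* does a given graph have a Hamiltonian path starting at a given vertex?

**Observation 1.** *Let $f(t)$ be the earliest time at which a given task, with prescribed start and end vertices, can be finished when begun at time $t$. Then $f$ is nondecreasing. In $\mathcal P$, moreover, $f(t+p)=f(t)+p$.*

*Proof.* An agent that is early can wait. In $\mathcal P$, a journey shifted by $p$ steps is still a journey. ∎

So tasks performed in a fixed order should each be finished as early as possible. In particular, a fixed walk is best followed by crossing each edge at the first opportunity.

**Observation 2.** *In a static tree on $n$ vertices, a shortest covering walk from $u$ to $w$ has length $2(n-1)-\operatorname{dist}(u,w)$.*

*Proof.* Edges on the path from $u$ to $w$ must be crossed at least once, and all others at least twice. A depth-first walk that always takes the branch containing $w$ last attains this. ∎

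## 3 Lower Bounds

We begin with $\mathcal R$. If the edge to a leaf appears only three times, an agent that enters and leaves the leaf must sit there during one of the two intervals in between. Akrida et al. [2] read such an edge as a Boolean variable in their algorithm for stars. Using it in a reduction removes the need for the auxiliary edges in their hardness proof, although we do not bound the number of appearances of the other edges as they do.

**Theorem 1.** *In $\mathcal R$, DMVP is NP-hard to approximate within any factor, on stars and on combs.*

*Proof.* Take a CNF formula with variables $x_1,\dots,x_k$ and clauses $C_1,\dots,C_m$. Take a star or a comb of size $n=O(k+m)$ with distinct leaves named $x_1,\dots,x_k,C_1,\dots,C_m,z$, and let $s$ be an unnamed vertex. A named leaf is *open* when its edge is present.

For each $i=1,\dots,k$ in turn, use the following schedule.

| Duration | $n$ | $1$ | $2n$ (*phase* $x_i$) | $1$ | $2n$ (*phase* $\neg x_i$) | $1$ |
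|---|---|---|---|---|---|---|
| Open leaves | none | $x_i$ | clauses with the literal $x_i$ | $x_i$ | clauses with the literal $\neg x_i$ | $x_i$ |

Then open only $z$ for $n$ steps. Let $D$ be the total duration. Edges that do not lead to named leaves are present throughout these $D$ steps. We claim that the tree can be covered by time $D$ if and only if the formula is satisfiable.

Given a satisfying assignment, the agent does the following for each $i$. It walks to the neighbor of the leaf $x_i$. It spends the phase of the false literal inside this leaf, entering just before and leaving just after. It spends the phase of the true literal on a closed tour of all present edges. Every clause leaf is visited in one of these tours. Finally the agent walks to $z$.

Conversely, suppose a journey covers the tree by time $D$. Since $z$ opens last, the agent must both enter and leave each leaf $x_i$. It therefore sits there throughout phase $x_i$ or phase $\neg x_i$. Choose such a phase and make its literal false. Each clause leaf is entered during the phase of one of its literals. The agent moves during that phase, so this literal is true. This proves the claim.

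Now let $\alpha$ be the factor, rounded up to an integer. Make all edges absent from time $D$ until time $\alpha D$, and present from then on. The TVG is in $\mathcal R$. We have $\mathrm{OPT}\le D$ if the formula is satisfiable, and $\mathrm{OPT}>\alpha D$ otherwise. ∎

For $\mathcal B$ we keep three ingredients of [1]: arms that represent the numbers of a 3-Partition instance, checkpoints (the "enforcers" of [7]), and a long final arm. The difference is that the checkpoints are long too, and we locate just one step of the visit to each. The way the arms are joined then becomes irrelevant, so spiders and combs have the same proof.

**Lemma 1.** *In $\mathcal B$ with $\Delta=2$, it is NP-hard to decide whether the agent can cover $G$ and return to $s$ by a time $D$ given in unary. This holds for spiders with center $s$, and for combs that remain combs when a path is attached at $s$.*

*Proof.* Take an instance of 3-Partition, and put
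$$h=8m,\qquad L=mh,\qquad W=6LB+h+2L,\qquad D=mW.$$
Create an *item arm* of length $3La_i$ for each $i$, and $m$ *checkpoint arms* of length $L$. Attach these $4m$ arms to a *hub*. For a spider, the hub is the single vertex $s$. For a comb, it is a path on $4m$ vertices with one arm at each vertex, and checkpoint $m$ is attached at its end $s$.

Divide the first $D$ steps into $m$ *rounds* of length $W$, and call the last $2L$ steps of round $j$ *window* $j$. The edges of checkpoint $j$ are present during window $j$ and at all even times. All other edges are always present.

Suppose a partition exists. In round $j$, the agent walks through the whole hub to the base of checkpoint $j$, which takes fewer than $h$ steps by Observation 2. Along the way it goes out and back on each item arm of group $j$, which takes $6LB$ steps. It then waits for window $j$, during which it goes out and back on checkpoint $j$. At time $D$ it has covered $G$ and is at $s$.

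Conversely, suppose a journey covers $G$ and returns to $s$ by time $D$. For each arm, fix a *trip*: an interval of steps in which the agent goes from the base to the tip and back without leaving the arm. The trips are disjoint, and each lasts at least twice the length of its arm. These lower bounds add up to $m(6LB+2L)=D-L$. Hence a checkpoint trip lasts at most $3L$ steps.

Making $2L$ crossings at even times only takes at least $4L-1>3L$ steps. So the trip on checkpoint $j$ contains a step $t_j$ of window $j$.

Deleting the steps $t_1,\dots,t_m$ cuts the first $D$ steps into $m+1$ intervals, and each item trip lies within one of them. The last interval has fewer than $2L$ steps and contains no item trip. Each of the other $m$ has fewer than
$$W+2L=6LB+h+4L<6L(B+1)$$
steps, so the items it contains have sum at most $B$. As the total is $mB$, all these sums equal $B$. ∎

**Theorem 2.** *In $\mathcal B$, for every fixed $\Delta\ge2$ and every constant $1\le\delta<\Delta$, DMVP is NP-hard to approximate within $\delta$, on spiders and on combs.*

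*Proof.* We may assume that $\delta$ is rational. Take an instance from Lemma 1 and attach at $s$ a *tail* with edges $e_0,\dots,e_{K-1}$, numbered outward, where
$$K=\left\lceil\frac{\delta D+2\Delta}{\Delta-\delta}\right\rceil .$$
Let $e_i$ be present at all multiples of $\Delta$ and at time $D+i$. Call a crossing of $e_i$ at time $D+i$ *express*. The resulting TVG has polynomial size and is in $\mathcal B$ with bound $\Delta$. In a yes-instance the agent finishes with $K$ express crossings, so $\mathrm{OPT}\le D+K$.

In a no-instance, we claim that every covering journey makes at least $K-1$ tail crossings that are not express. Consider the first arrival at the tip of the tail, and the run leading to it from the preceding departure from $s$. If this run has no express crossing, the claim holds. Otherwise it began by time $D$, because reaching $e_i$ takes at least $i$ steps. The original tree was then not yet covered, so the agent has to come back. In doing so it crosses $e_{K-1},\dots,e_0$ at increasing times. Their express times decrease, so at most one of these crossings is express. This proves the claim.

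These $K-1$ crossings occur at distinct multiples of $\Delta$. Therefore $\mathrm{OPT}>\Delta(K-2)\ge\delta(D+K)$. ∎

The last lower bound distinguishes period 2 from static graphs. As in [1], we add a set of vertices that cannot be left without waiting.

**Theorem 3.** *There is an infinite class of underlying graphs on which the decision version of DMVP in $\mathcal P$ is NP-complete for $p=2$ and trivial for $p=1$.*

*Proof.* A graph in the class consists of an arbitrary graph $H$ on $v_0,\dots,v_{r-1}$, a path $c_0\cdots c_{r-1}$, and all edges $v_ic_j$. For $p=1$, alternating between the two parts gives $\mathrm{OPT}=2r-1$ from any start.

For $p=2$, let $v_ic_j$ be present at the times $t\equiv j\pmod 2$, let all other edges be always present, and let $s=v_0$. If $H$ has a Hamiltonian path from $v_0$, following it and then $c_{r-1},\dots,c_0$ covers the graph in $2r-1$ steps.

Conversely, a covering journey of $2r-1$ steps never waits and never repeats a vertex. When it first reaches some $c_j$, the time and the index $j$ have opposite parity. Moving along the path preserves this, so the agent cannot return to $H$. It must therefore have begun with a Hamiltonian path of $H$.

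The problem is in NP because $\mathrm{OPT}<4n$. ∎

## 4 Upper Bounds

The bound matching Theorem 2 is immediate. We include the argument of [1] for completeness.

**Theorem 4.** *In $\mathcal B$, DMVP on trees can be $\Delta$-approximated in $O(n)$ time.*

*Proof.* By Observation 2, a depth-first walk from $s$ to a farthest vertex is a shortest covering walk, so its length is at most OPT. Following it takes at most $\Delta$ steps per edge. ∎

For periodic spiders, we use the observation of [1] that arms fall into boundedly many types. Nothing more about the structure of an optimal order is needed, because the classical recurrence for sequencing groups of identical jobs [11] then applies.

**Theorem 5.** *In $\mathcal P$, for every fixed $p$, DMVP on spiders can be solved in polynomial time.*

*Proof.* Covering a tree amounts to visiting its leaves in some order. The agent may go directly from each leaf to the next, since a detour can be replaced by waiting. Try all choices of the first and last leaf. Let $t_0$ be the earliest time at which the agent can reach the center after visiting the first leaf. It remains to order the round trips from the center to the other leaves so as to finish them as early as possible.

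Let $f_j(t)$ be the earliest end of round trip $j$ when begun at time $t$. Put $b_j=p\lfloor f_j(0)/p\rfloor$ and $g_j=f_j-b_j$. By Observation 1, these functions commute with adding multiples of $p$. So replacing every $f_j$ by $g_j$ lowers the end time of every order by the same amount $\sum_j b_j$.

Each $g_j$ is determined by its values at $t=0,\dots,p-1$, and these satisfy
$$0\le g_j(0)\le g_j(t)\le g_j(0)+p<2p .$$
Hence there are at most $(2p)^p$ distinct functions $g_j$, and the multiset of all of them has at most $(n+1)^{(2p)^p}$ submultisets $M$. Since the functions are nondecreasing, the earliest end time $F(M)$ for $M$ satisfies
$$F(\emptyset)=t_0,\qquad F(M)=\min_{g\in M}\,g\bigl(F(M-g)\bigr).$$
Evaluating this recurrence gives an optimal order in polynomial time. ∎

For $p=2$ we follow the outline of [1]: an optimal journey is depth-first, and subtrees come in three kinds. Each of these facts follows from a direct count.

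**Lemma 2.** *On a tree with $p=2$, some optimal journey crosses no edge more than twice.*

*Proof.* Take an optimal journey with the fewest crossings. If it crosses some edge three times, it has the form
$$J_0\;e\;J_1\;\bar e\;J_2\;e\;J_3,$$
where $e$ goes from $u$ to $v$ and $\bar e$ goes back. Here $J_1$ starts and ends at $v$, and $J_2$ starts and ends at $u$. Rearrange the journey as
$$J_0\;\;J_2\;\;(e\,J_1)\;\;J_3 .$$
Before each of the last three pieces, wait one step if needed so that the piece starts at a time of its original parity. The result is a journey that visits the same vertices.

We removed two steps and inserted at most three, so $J_3$ starts at most one step later than before. Its start time has kept its parity, so it starts no later. The new journey is thus optimal and has fewer crossings, a contradiction. ∎

Consider tasks that start and end at the same vertex. We say that such a task has *cost* $a$ and

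- *sign* $0$ if $a$ is even and the task takes $a$ steps from any start time;
- *sign* $+1$ if $a$ is odd and the task takes $a$ steps from an even time and $a+1$ from an odd time;
- *sign* $-1$ if $a$ is odd and the task takes $a$ steps from an odd time and $a+1$ from an even time.

A task of one of these three kinds is *regular*.

**Lemma 3.** *Take regular tasks at a common vertex, with total cost $A$ and total sign $S$. The task of performing them all, one after another in a best order, is regular, with cost $A+\max(|S|-1,0)$ and sign $\operatorname{sgn}S$. A best order can be found in linear time.*

*Proof.* Tasks of sign 0 never take an extra step and preserve the parity of the time, so we may ignore them. A positive task always ends at an odd time, and a negative task at an even time. So a task takes an extra step exactly when it follows one of the same sign. Here an even start counts as a negative predecessor, and an odd start as a positive one.

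Let there be $n_+$ positive and $n_-$ negative tasks, so that $S=n_+-n_-$. From an even start, at most $n_-+1$ positive tasks and at most $n_+$ negative tasks avoid the extra step. Hence there are at least $\max(S-1,-S)$ extra steps, and alternating $+,-,+,\dots$ for as long as possible attains this. From an odd start, the minimum is $\max(-S-1,S)$ by symmetry.

These are the claimed durations. As $A\equiv S\pmod 2$, the claimed cost is even for $S=0$ and odd otherwise. ∎

**Theorem 6.** *In $\mathcal P$ with $p=2$, DMVP on trees can be solved in $O(n)$ time.*

*Proof.* Root the tree at $s$. By Lemma 2 we need only consider depth-first journeys, which cover a subtree completely before leaving it. For a child $c$ of $v$, define *task $c$* recursively: cross from $v$ to $c$, perform the tasks of all children of $c$, and cross back.

Every such task is regular. Indeed, by induction and Lemma 3, its middle part is regular, with some cost $a$ and sign $\sigma$. (Both are 0 if $c$ is a leaf.) There are two cases.

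- If $vc$ is always present, task $c$ has cost $a+2$ and sign $-\sigma$.
- Otherwise $vc$ is present at times of one parity only. Begun at that parity, the task lasts an odd number of steps, because its first and last steps have the same parity. Begun at the other parity, it first has to wait one step. So it is regular, and its cost is obtained from $a$ and $\sigma$ in constant time.

Thus all costs and signs can be computed bottom-up in $O(n)$ time.

Let $F_v(t)$ be the earliest time at which an agent at $v$ at time $t$ can cover the subtree of $v$ depth-first, without having to return. For a leaf, $F_v(t)=t$. Otherwise some child is entered last, so
$$F_v(t)=\min_{c\text{ child of }v}F_c(t_c),$$
where $t_c$ is the earliest arrival at $c$ after performing the tasks of the other children from time $t$. Lemma 3 gives each $t_c$ in constant time, once we subtract the cost and sign of task $c$ from the totals at $v$.

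Since $F_v(t+2)=F_v(t)+2$, two values per vertex suffice, and we obtain $\mathrm{OPT}=F_s(0)$ in $O(n)$ time. The minimizing children and the orders from Lemma 3 give the journey itself. ∎

Theorems 1–6 together prove the Main Theorem.

## 5 Open Problems and Discussion

The exchange in Lemma 2 is special to $p=2$. For larger periods, restoring the start times modulo $p$ may cost more than the two crossings saved. It is asked in [1] whether DMVP on arbitrary trees is nevertheless tractable for larger $p$. For fixed $p$ the answer is yes, by the familiar dynamic program over degrees and connectivity for directed tours (see, e.g., [9]). This is not needed for the Main Theorem.

**Observation 3.** *In $\mathcal P$, for every fixed $p$, DMVP on trees can be solved in $n^{O(p)}$ time.*

*Proof.* Form a digraph on $V\times\mathbb Z_p$. It has the waiting arcs $(v,r)\to(v,r+1)$, and an arc $(u,r)\to(v,r+1)$ whenever $uv$ is present at time $r$. Journeys from $s$ are walks from $a=(s,0)$, and an optimal one has fewer than $2pn$ arcs. Try every last node $b$. By Euler's theorem, a multiset $X$ of arcs can be ordered into a covering journey from $a$ to $b$ exactly when

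1. outdegree minus indegree equals $\mathbf 1_{x=a}-\mathbf 1_{x=b}$ at every node $x$;
2. every arc of $X$ is connected to $a$ in $X$, ignoring directions;
3. $X$ contains an arc over every edge of $G$.

Root $G$ at $s$, and let $T(v,j)$ consist of $v$ and the branches of its first $j$ children. A *partial solution* for $T(v,j)$ is a multiset of fewer than $2pn$ arcs over this subtree, such that condition 1 holds over its vertices other than $v$, condition 3 holds for its edges, and every arc is connected to a node over $v$. Its *signature* records the degree differences at the $p$ nodes over $v$, which of these nodes meet an arc, and which are connected to each other. There are $n^{O(p)}$ signatures.

Partial solutions for $T(v,0)$ consist of waiting arcs and can be listed. A partial solution for $T(v,j)$ splits into one for $T(v,j-1)$, one for the whole subtree of the $j$th child $c$, and copies of the at most $2p$ arcs over $vc$. Conversely, apart from the size bound, the two signatures and these multiplicities determine whether such a union is a partial solution, and they determine its signature.

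So we can compute a smallest partial solution of each signature bottom-up, by trying all combinations. At the root, the signature tells us whether conditions 1 and 2 hold. ∎

Two questions from [1] are not answered by our arguments. The first is the complexity on trees when $p$ is part of the input. The second is the complexity on stars in $\mathcal B$ with $\Delta=2$: Theorem 1 relies on long absences and Lemma 1 on long arms, and such a star has neither.

## References

[1] Aaron, E., Krizanc, D., Meyerson, E.: DMVP: Foremost waypoint coverage of time-varying graphs. WG, 29–41 (2014). Theorem numbers refer to arXiv:1407.7279.

[2] Akrida, E.C., Mertzios, G.B., Spirakis, P.G.: The temporal explorer who returns to the base. arXiv:1805.04713 (2018)

[3] Bumpus, B.M., Meeks, K.: Edge exploration of temporal graphs. arXiv:2103.05387 (2021)

[4] Casteigts, A., Flocchini, P., Quattrociocchi, W., Santoro, N.: Time-varying graphs and dynamic networks. IJPEDS 27.5, 387–408 (2012)

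[5] Erlebach, T., Hoffmann, M., Kammer, F.: On temporal graph exploration. arXiv:1504.07976 (2015)

[6] Erlebach, T., Spooner, J.T.: Parameterised temporal exploration problems. JCSS 135, 73–88 (2023)

[7] Garey, M., Johnson, D.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)

[8] Marica, E., and coauthors: Exploring one chain at a time: A structural approach to optimal temporal graph exploration. arXiv:2612.37535 (2026)

[9] Marx, D., Salmasi, A., Sidiropoulos, A.: Constant-factor approximations for asymmetric TSP on nearly-embeddable graphs. arXiv:1601.01372 (2016)

[10] Michail, O., Spirakis, P.: Traveling salesman problems in temporal graphs. MFCS (2014)

[11] Psaraftis, H.N.: A dynamic programming approach for sequencing groups of identical jobs. Operations Research 28.6, 1347–1359 (1980)
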